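\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage[colorlinks]{hyperref}

\newcommand{\Rp}{{\mathbb R}_+}
\newcommand{\Rpp}{{\mathbb R}_{++}}
\newcommand{\CEA}{\operatorname{CEA}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}

\begin{document}

\begin{frontmatter}

\title{Strategy Freedom in Claims Problems\\ beyond Separable Directional Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Yamamoto determined the strategy-free rules among the homogeneous separable directional ones and deduced a characterization of the weighted constrained equal awards rule. Both results are strengthened here, for three or more claimants. First, the strategy-free rules satisfying the solidarity axiom of agreement are classified up to tie-breaking, and completely if they are also homogeneous and continuous. Second, strategy-freedom and two monotonicity axioms characterize the weighted constrained equal awards rule among all rules, with no assumption of separability, consistency, homogeneity, or continuity. The three axioms are independent, and they follow from Yamamoto's hypotheses.
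\end{abstract}

\end{frontmatter}

\section{Introduction}

A claims problem asks how to share a resource among agents whose claims on it cannot all be met. The axiomatic study of this question goes back to \cite{ONeill1982}; the standard reference is \cite{Thomson2019}.

Our subject is the constrained equal awards rule and its weighted version $\CEA^w$. The weighted rules occur in the classifications, by \cite{Moulin2000} and \cite{Schlegel2026}, of consistent rules satisfying two composition axioms. The unweighted rule has also been characterized by the protection it gives to small claims. \cite{HV2001} and \cite{Yeh2006} use consistency and one further axiom together with \emph{exemption}, under which any claim not exceeding an equal share of the resource is paid in full. \cite{HV2002} and \cite{Yeh2006} dispense with consistency by strengthening exemption to \emph{sustainability}, under which a claim is paid in full whenever the resource covers all claims truncated at its level.

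\cite{Yamamoto2024} derived an axiom, strategy-freedom$^w$, from the work of \cite{Liu2012} and \cite{ChoTang2014} on retailers who inflate their orders. For equal weights it is a weakening of exemption: it applies only to problems in which all claims but one are equal. His Theorem~4.11 states that the homogeneous strategy-free$^w$ rules in the separable directional class of \cite{Harless2017} form a one-parameter family $\CEA^w_\kappa$. His Corollary~4.12 singles out $\CEA^w$ in this family by claims monotonicity. Both results assume that the rule has a particular functional form.

The present article removes that assumption. For at least three claimants, we prove the following.
\begin{enumerate}
\item A rule satisfying agreement, as every separable directional rule does, is strategy-free$^w$ if and only if it follows what we call a schedule. The schedule is unique and determines the rule up to tie-breaking (Theorem~\ref{thm:schedule}). The homogeneous continuous rules of this kind form an explicit infinite-dimensional family that contains every $\CEA^w_\kappa$ (Theorem~\ref{thm:shape}).
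\item Among all rules, only $\CEA^w$ is strategy-free$^w$, other-regarding claims monotonic, and weakly linked monotonic (Theorem~\ref{thm:char}). Every claims monotonic separable directional rule has the last two properties. The theorem extends from rays of equilibria to monotone paths with unbounded coordinates.
\item If weak linked monotonicity is replaced by its full version, the characterization is stable. The largest relative amount by which an award exceeds that of $\CEA^w$ equals the largest relative violation of strategy-freedom$^w$ (Theorem~\ref{thm:stable}).
\end{enumerate}

Schedules are a variant of the parametric representations of \cite{Young1987} and \cite{Stovall2014}. Their representation theorems assume continuity. Ours does not, because strategy-freedom itself supplies the parameter. The second result uses neither consistency nor a strengthening of exemption. It is logically incomparable with the characterization by sustainability and claims monotonicity in \cite{Yeh2006}, since it asks for less protection and more monotonicity.

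We proceed as follows. In \S~\ref{sec:prelim} we fix notation and recall known rules and axioms. In \S~\ref{sec:axioms} we describe the retail model and introduce the remaining axioms. The results above are proved in \S~\ref{sec:main}, and \S~\ref{sec:concl} records what is left open. \ref{sec:indep} shows that the axioms in the second result are independent.

\section{Preliminaries}\label{sec:prelim}

The set of \emph{claimants} is $N=\{1,\dots,n\}$, where $n\ge3$ throughout. For vectors, $\le$, $\wedge$ and $\vee$ are taken coordinatewise, $\sum v$ is the sum of the coordinates of $v$, and $e_i$ is the $i$th unit vector. We write $r^+=r\vee0$, and $f(t+)$ and $f(t-)$ for one-sided limits.

A \emph{problem} is a pair $(E,c)\in\Rp\times\Rp^N$; it is \emph{wellformed} if $E\le\sum c$. An \emph{award vector} for it is a vector $x$ with $0\le x\le c$ and $\sum x=E\wedge\sum c$. Claimant $i$ is \emph{paid in full} if $x_i=c_i$ and is \emph{rationed} otherwise. A \emph{rule} $z$ selects an award vector $z(E,c)$ for each problem. Thus it suffices to specify a rule on wellformed problems. A \emph{weight} is a vector $w\in\Rpp^N$ with $\sum w=1$.

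In the next definition, $\lambda\ge0$ is chosen so that the awards sum to $E$.

\begin{defi}
\begin{enumerate}
\item The \emph{weighted constrained equal awards rule} is $\CEA^w(E,c)=c\wedge\lambda w$.
\item A \emph{path} is a map $p\colon\Rp\to\Rp^N$ with nondecreasing unbounded coordinates and $\sum p(s)=s$ for all $s$. Its \emph{fixed path rule} is $F^p(E,c)=c\wedge p(\lambda)$ \citep[see][]{Moulin1999}.
\item A \emph{separable directional rule} \citep{Harless2017} is a rule
\[
P^u(E,c)=(c_i\wedge\lambda u_i(c_i))_{i\in N},
\]
where each $u_i\colon\Rp\to\Rp$ vanishes at $0$ and only there. For $\kappa\ge0$, the choice $u_i(c_i)=w_i(c_i/w_i)^{-\kappa}$ for $c_i>0$ gives the rule $\CEA^w_\kappa$ of \cite{Yamamoto2024}.
\end{enumerate}
\end{defi}

The coordinates of a path are $1$-Lipschitz, and $p(s)=sw$ gives $F^p=\CEA^w$.

\begin{defi}
A rule $z$ is
\begin{enumerate}
\item \emph{homogeneous} if $z(\alpha E,\alpha c)=\alpha z(E,c)$ for all $\alpha>0$;
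\item \emph{continuous} if it is jointly continuous in $(E,c)$;
\item \emph{endowment monotonic} if each $z_i$ is nondecreasing in $E$;
\item \emph{claims monotonic} if each $z_i$ is nondecreasing in $c_i$;
\item \emph{other-regarding claims monotonic} if $z_i$ is nonincreasing in $c_k$ whenever $k\ne i$;
\item \emph{linked monotonic} if, for every problem, $k\in N$, and $\delta>0$,
\begin{equation}\label{eq:linked}
z_{-k}(E+\delta,c+\delta e_k)\ge z_{-k}(E,c).
\end{equation}
\end{enumerate}
It satisfies \emph{agreement} if, for any two problems and any $S\subseteq N$ with $c_S=c'_S$, either $z_S(E,c)\le z_S(E',c')$ or $z_S(E,c)\ge z_S(E',c')$.
\end{defi}

For the first five properties, see \cite{Thomson2019}. ``Linked monotonicity'' is our abbreviation for the other-regarding form of linked claim-endowment monotonicity. It is the dual of the fifth property, obtained by exchanging awards and losses; on duality, see \cite{TY2008}. Agreement is studied by \cite{Chun1999}. In a model with a variable population, every consistent endowment monotonic rule satisfies it.

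\section{New axioms}\label{sec:axioms}

\subsection{Motivating model}

We recall the model in the form given by \cite{Yamamoto2024}. A supplier holds $E$ units of a good and announces a rule $z$. Retailers place orders $c$, and retailer $i$ earns $\pi_i(z(E,c))$. Let $x$ be a Nash equilibrium of the game in which all orders are filled. Even if $E\ge\sum x$, a retailer may profit from ordering more than $x_i$, because the resulting shortage can reduce the deliveries to her rivals.

We measure this effect by the \emph{displacement}
\[
g_i(z,x)=\sup_{E\ge\sum x,\ c_i\ge0}\ \sum_{j\ne i}\bigl(x_j-z_j(E,(c_i,x_{-i}))\bigr).
\]
Displacement bounds the incentive to deviate. Suppose that $\pi_i$ is $K$-Lipschitz in the rivals' quantities for the norm $\lVert\cdot\rVert_1$, and that a deviation by $i$ results in the award vector $q$. Then
\begin{equation}\label{eq:payoff}
\pi_i(q)\le\pi_i(q_i,x_{-i})+Kg_i(z,x)\le\pi_i(x)+Kg_i(z,x).
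\end{equation}

\begin{defi}[\citealp{Yamamoto2024}]
A rule $z$ is \emph{strategy-free at} $x\in\Rp^N$ if
\[
z_{-i}(E,(c_i,x_{-i}))=x_{-i}
\]
for all $i\in N$, $E\ge\sum x$, and $c_i\ge0$. It is \emph{strategy-free}$^w$ if it is strategy-free at $\lambda w$ for every $\lambda\ge0$.
\end{defi}

Strategy-freedom at $x$ says that $g_i(z,x)=0$ for every $i$. The original definition requires $c_i\ge E-\sum x_{-i}$; for smaller $c_i$ the equation holds under every rule.

\subsection{A weak form of linked monotonicity}

Agreement does not by itself give (\ref{eq:linked}), since the award of $k$ might grow by more than $\delta$. This cannot happen if $k$ was already paid in full, which suggests the following axiom.

\begin{defi}
A rule $z$ is \emph{weakly linked monotonic} if (\ref{eq:linked}) holds whenever $z_k(E,c)=c_k$.
\end{defi}

In the retail model: if a fully served retailer orders more, and the stock grows by exactly the additional amount, then no other delivery is cut.

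\begin{lem}\label{lem:basic}
\begin{enumerate}
\item Separable directional rules satisfy agreement.
\item Agreement implies endowment monotonicity and weak linked monotonicity. Together with claims monotonicity, it implies other-regarding claims monotonicity.
\item Other-regarding claims monotonicity and linked monotonicity together imply endowment monotonicity.
\item For every path $p$, the rule $F^p$ is other-regarding claims monotonic, linked monotonic, and strategy-free at every $p(s)$.
\end{enumerate}
\end{lem}

\begin{proof}
1. The award for a given claim is nondecreasing in the common parameter $\lambda$. For a problem that is not wellformed, take $\lambda$ large.

2. Endowment monotonicity is the case $S=N$ of agreement. If $k$ is paid in full and both $c_k$ and $E$ grow by $\delta$, then the total award grows by $\delta$ and that of $k$ by at most $\delta$. The total of the others does not fall, so by agreement none of them loses. Now let $c_k$ alone grow. If the original problem is not wellformed, the others were paid in full and cannot gain. Otherwise claims monotonicity implies that their total does not rise, so none of them gains.

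3. Given $i$, take $k\ne i$. Then $z_i(E,c)\le z_i(E+\delta,c+\delta e_k)\le z_i(E+\delta,c)$.

4. We need only consider wellformed problems. Raising $c_k$ by $\delta$ raises $\sum(c\wedge p(\lambda))$ by an amount in $[0,\delta]$. Hence the new parameter can be taken at most $\lambda$ if $E$ is unchanged, and at least $\lambda$ if $E$ grows by $\delta$. If $E\ge s$, then $\sum(c\wedge p(s))\le E$. So the parameter can be taken at least $s$, and every $j$ with $c_j=p_j(s)$ is paid in full.
\end{proof}

\section{Main results}\label{sec:main}

We begin with rules satisfying agreement. Fix a weight $w$. Given a rule and a problem, we write
\[
t_i=c_i/w_i,\qquad a_i=z_i(E,c)/w_i
\]
for the normalized claims and awards. For a second problem $(E',c')$ we write $t'_i$ and $a'_i$.

\begin{lem}\label{lem:ext}
Let $z$ satisfy agreement. Then $z(\cdot,c)$ is continuous for every $c$. Moreover, for every problem $(E,c)$, every $S\subseteq N$, and every $c'$ with $c'_S=c_S$, there is $E'$ with $z_S(E',c')=z_S(E,c)$.
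\end{lem}

\begin{proof}
The awards are nondecreasing in $E$ and sum to $E\wedge\sum c$, so each is $1$-Lipschitz in $E$. Hence $\sum z_S(\cdot,c')$ takes every value from $0$ to $\sum c_S$, including $\sum z_S(E,c)$. At such an $E'$, the vectors $z_S(E',c')$ and $z_S(E,c)$ are comparable and have the same sum.
\end{proof}

\begin{lem}\label{lem:no}
A rule is strategy-free$^w$ if, in every problem and for all $i,j\in N$,
\begin{equation}\label{eq:no}
a_j<t_j\implies a_i\le t_j.
\end{equation}
For rules satisfying agreement, the converse also holds.
\end{lem}

\begin{proof}
Assume (\ref{eq:no}), and suppose that some $j\ne i$ is rationed at $(E,(c_i,\lambda w_{-i}))$. Then $a_k\le\lambda$ for all $k$, and $a_j<\lambda$. Thus $E=\sum_kw_ka_k<\lambda$, which proves strategy-freedom$^w$.

Conversely, let $z$ be strategy-free$^w$ and satisfy agreement, and suppose that $a_j<t_j<a_i$ in some problem. Put $\lambda=t_j$. By Lemma~\ref{lem:ext} with $S=\{i,j\}$, we may assume that $c_{-i}=\lambda w_{-i}$. Since $j$ is rationed, $E<\lambda$. At the endowment $\lambda$, all rivals of $i$ are paid in full, so $i$ receives at most $\lambda w_i$. Endowment monotonicity gives $a_i\le\lambda$, a contradiction.
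\end{proof}

Condition (\ref{eq:no}) says that claims are filled in increasing order of normalized size, and that no normalized award passes an unfilled normalized claim. This allows the size of the claims currently being filled to serve as a parameter.

\begin{defi}
A \emph{schedule} is a family $\psi=(\psi_i)_{i\in N}$ of functions $\psi_i\colon\Rp^2\to\Rp$ such that $\psi_i(\lambda,t)$ is nondecreasing and left-continuous in $\lambda$, and
\[
\psi_i(\lambda,t)\le\lambda\wedge t,\qquad \psi_i(\lambda,t)=t\quad\text{if }\lambda>t.
\]
A \emph{cutoff} of an award vector $x$ for $(E,c)$ is a number $\lambda\ge0$ with
\begin{equation}\label{eq:cutoff}
\psi_i(\lambda,t_i)\le x_i/w_i\le\psi_i(\lambda+,t_i)\qquad(i\in N).
\end{equation}
A rule \emph{follows} $\psi$ if each award vector it selects has a cutoff.
\end{defi}

It is immediate that any cutoff $\lambda$ of $z(E,c)$ satisfies
\begin{equation}\label{eq:between}
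a_i\le\lambda\ \text{ for every $i$},\qquad \lambda\le t_j\ \text{ for every rationed $j$}.
\end{equation}
The largest schedule, $\psi_i(\lambda,t)=\lambda\wedge t$, is followed by $\CEA^w$. The smallest, which vanishes for $\lambda\le t$, gives absolute priority to smaller normalized claims.

\begin{thm}\label{thm:schedule}
Let $w$ be a weight.
\begin{enumerate}
\item A rule satisfying agreement is strategy-free$^w$ if and only if it follows a schedule. That schedule is unique.
\item Every schedule is followed by some rule satisfying agreement.
\item Given a schedule $\psi$ and a problem, if no two of the functions $\psi_i(\cdot,t_i)$, $i\in N$, have a common point of discontinuity, then exactly one award vector has a cutoff.
\end{enumerate}
\end{thm}

\begin{proof}
1. A rule following a schedule satisfies (\ref{eq:between}), hence (\ref{eq:no}), and is therefore strategy-free$^w$.

Conversely, let $z$ be strategy-free$^w$ and satisfy agreement, so that (\ref{eq:no}) holds. For $\lambda>0$, let $A_i(\lambda,t)$ be the set of values of $a_i$ over all problems in which $t_i=t$ and some $j\ne i$ with $t_j<\lambda$ is rationed. Call such a $j$ a \emph{witness}. Taking $E=0$ shows that $0\in A_i(\lambda,t)$. Define
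\begin{equation}\label{eq:canonical}
\psi_i(\lambda,t)=\sup A_i(\lambda,t),\qquad\psi_i(0,t)=0.
\end{equation}

We check that $\psi$ is a schedule. Since $A_i(\lambda,t)=\bigcup_{0<\mu<\lambda}A_i(\mu,t)$, the function $\psi_i(\cdot,t)$ is nondecreasing and left-continuous. It is at most $t$, and at most $\lambda$ by (\ref{eq:no}). If $\lambda>t$, continuity in $E$ provides a problem with $t_i=t$ and $t<a_j<t_j<\lambda$ for some $j\neq i$. There $i$ is paid in full by (\ref{eq:no}), so $\psi_i(\lambda,t)=t$.

Next, the witness can be prescribed. Suppose that an element of $A_k(\mu,t)$ is realized with witness $j$, and let $l\notin\{j,k\}$. By Lemma~\ref{lem:ext} with $S=\{j,k\}$, we may assume that $t_j<t_l<\mu$. Then $a_l\le t_j<t_l$ by (\ref{eq:no}), so $l$ is a witness for the same element.

We claim that there are no problem, claimants $i,k$, and numbers $0<\mu<\nu$ with
\begin{equation}\label{eq:cross}
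a_k<\psi_k(\mu,t_k)\quad\text{and}\quad a_i>\psi_i(\nu,t_i).
\end{equation}
Suppose otherwise. Then $i\ne k$, by monotonicity of $\psi_i$. Choose a third claimant $m$ and a number $s\in(\mu,\nu)$. By Lemma~\ref{lem:ext} with $S=\{i,k\}$, we may assume that $t_m=s$. Since $a_i\notin A_i(\nu,t_i)$, claimant $m$ is paid in full, that is, $a_m=s$. By the first inequality in (\ref{eq:cross}), with $i$ prescribed as the witness, there is a second problem with
\[
t'_k=t_k,\qquad a'_k>a_k,\qquad a'_i<t'_i<\mu.
\]
Applying Lemma~\ref{lem:ext} to it with $S=\{i,k\}$, we may assume that $t'_m=s$ as well. By (\ref{eq:no}), $a'_m\le t'_i<s=a_m$. From the first problem to the second, $k$ gains and $m$ loses while their claims stay the same. This contradicts agreement and proves the claim.

Now take any problem, and let
\[
\lambda=\inf\{\nu>0\mid a_i\le\psi_i(\nu,t_i)\text{ for all }i\}.
\]
The set is upward closed and contains every $\nu>\max_it_i$. So $\lambda$ is finite, and the upper bounds in (\ref{eq:cutoff}) hold. The lower bounds are trivial if $\lambda=0$. Otherwise let $0<\mu<\nu<\lambda$. Some $i$ has $a_i>\psi_i(\nu,t_i)$, so the claim gives $a_k\ge\psi_k(\mu,t_k)$ for every $k$. Letting $\mu\uparrow\lambda$ yields the lower bounds. Thus $z$ follows $\psi$.

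For uniqueness, suppose that $z$ follows a schedule $\chi$, and let $\mu>0$. By (\ref{eq:between}), in a problem contributing to $A_i(\mu,t)$ every cutoff for $\chi$ is less than $\mu$, whence $a_i\le\chi_i(\mu,t)$. Thus $\psi_i(\mu,t)\le\chi_i(\mu,t)$. Given $0\le\nu<\mu$, choose a problem with $t_i=t$ and $\nu<a_j<t_j<\mu$ for some $j\ne i$. Its cutoffs for $\chi$ exceed $\nu$, so $\chi_i(\nu,t)\le a_i\le\psi_i(\mu,t)$. Letting $\nu\uparrow\mu$ gives $\chi=\psi$.

2. For $(\lambda,\theta)\in\Rp\times[0,1]$, consider the vector
\begin{equation}\label{eq:selection}
x_i=w_i\bigl((1-\theta)\psi_i(\lambda,t_i)+\theta\,\psi_i(\lambda+,t_i)\bigr)\qquad(i\in N).
\end{equation}
The function $T(\lambda)=\sum_iw_i\psi_i(\lambda,t_i)$ is nondecreasing and left-continuous, vanishes at $0$, and eventually equals $\sum c$. Hence $T(\lambda)\le E\wedge\sum c\le T(\lambda+)$ for some $\lambda$, and some $\theta$ then makes $x$ an award vector. Each $x_i$ depends only on $t_i$ and $(\lambda,\theta)$, and it is nondecreasing in $(\lambda,\theta)$ for the lexicographic order. So the award vector does not depend on the pair chosen, and the resulting rule satisfies agreement. It follows $\psi$ by construction.

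3. Existence was just shown. Two award vectors with different cutoffs are comparable. Two with the same cutoff agree in all coordinates but at most one, by hypothesis. In either case they are equal, because their sums are.
\end{proof}

We now add homogeneity, which reduces each $\psi_i$ to a function of one variable.

\begin{defi}
A \emph{shape} is a family $\phi=(\phi_i)_{i\in N}$ of nondecreasing left-continuous functions $\phi_i\colon\Rp\to[0,1]$ with $\phi_i(y)\le y$ for all $y$ and $\phi_i(y)=1$ for $y>1$. It induces the schedule
\[
\psi_i(\lambda,t)=t\,\phi_i(\lambda/t)\quad(t>0),\qquad\psi_i(\lambda,0)=0.
\]
A shape is \emph{regular} if at most one $\phi_i$ is discontinuous. By Theorem~\ref{thm:schedule}, exactly one rule then follows the induced schedule; we call it $\CEA^w_\phi$.
\end{defi}

If every $\phi_i$ is continuous, a positive claim $c_i$ simply receives $c_i\phi_i(\lambda w_i/c_i)$. The rule $\CEA^w_\kappa$ is the case $\phi_i(y)=1\wedge y^{1+\kappa}$. In general the $\phi_i$ need not be powers, and they may differ across claimants.

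\begin{thm}\label{thm:shape}
Let $w$ be a weight, and consider the rules that are homogeneous and strategy-free$^w$ and satisfy agreement.
\begin{enumerate}
\item Their schedules are exactly those induced by shapes.
\item The continuous ones among them are exactly the rules $\CEA^w_\phi$ with $\phi$ regular. Distinct regular shapes give distinct rules.
\end{enumerate}
\end{thm}

\begin{proof}
1. For a homogeneous rule, $A_i(\alpha\lambda,\alpha t)=\alpha A_i(\lambda,t)$. So the schedule (\ref{eq:canonical}) is induced by the shape $\phi_i=\psi_i(\cdot,1)$. Conversely, if $\psi$ is induced by a shape, then the rule (\ref{eq:selection}) is homogeneous.

2. Let $\phi$ be regular. Then $\CEA^w_\phi$ is the rule (\ref{eq:selection}), so it has the three properties. It determines $\phi$, by uniqueness of schedules. To prove continuity, take a sequence of problems converging to $(E,c)$. If a cutoff exceeds every normalized claim, then everyone is paid in full, and any number exceeding every normalized claim is a cutoff. We can therefore choose bounded cutoffs along the sequence. Consider a subsequence along which the cutoffs converge to $\lambda$ and the award vectors to $x$. Then $x$ is an award vector for $(E,c)$. The function $\phi_i$ is lower semicontinuous and $y\mapsto\phi_i(y+)$ is upper semicontinuous. Hence (\ref{eq:cutoff}) passes to the limit if $c_i>0$; it is trivial if $c_i=0$. By part~3 of Theorem~\ref{thm:schedule}, $x=\CEA^w_\phi(E,c)$. Every subsequence has a further subsequence of this kind, so the rule is continuous.

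Conversely, let a continuous rule $z$ follow the schedule induced by $\phi$. Suppose that $\phi_i$ and $\phi_j$, with $i\ne j$, are discontinuous at $y_i$ and $y_j$, respectively. These points are positive, since $0\le\phi_k(y)\le y$. For $k=i,j$, put
\[
c_k=w_k/y_k,\qquad L_k=c_k\phi_k(y_k),\qquad U_k=c_k\phi_k(y_k+)>L_k,
\]
and let the other claims be $0$. Choose $E$ with
\[
L_i+L_j<E<(U_i+L_j)\wedge(L_i+U_j).
\]
Then $(E,c)$ is wellformed. Replace $c_i$ by $(1-\epsilon)c_i$. A cutoff of at least $1$ would give $i$ at least $(1-\epsilon)U_i$ and $j$ at least $L_j$, which is infeasible for small $\epsilon>0$. So the cutoff is less than $1$, and $j$ receives at most $L_j$. By continuity, $z_j(E,c)\le L_j$. Symmetrically, $z_i(E,c)\le L_i$. The awards then sum to less than $E$, a contradiction. Hence $\phi$ is regular.
\end{proof}

For separable directional rules, the classification takes the following form. The last assertion is the nontrivial direction of Theorem~4.11 of \cite{Yamamoto2024}, and we deduce it by the functional equation used there.

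\begin{cor}\label{cor:directional}
Put $f_i(t)=u_i(tw_i)/w_i$ for $t>0$. The rule $P^u$ is strategy-free$^w$ if and only if there is a nonincreasing $f\colon\Rpp\to\Rpp$ with
\[
f(t+)\le f_i(t)\le f(t-)\qquad(i\in N,\ t>0).
\]
If it is also homogeneous, then it is $\CEA^w_\kappa$ for some $\kappa\ge0$.
\end{cor}

\begin{proof}
Under $P^u$, positive claims receive $a_i=t_i\wedge\mu f_i(t_i)$, and every $\mu\ge0$ occurs for some endowment. A violation of (\ref{eq:no}) with $t_j=t$ and $t_i=s$ thus amounts to $t<s$ and $\mu f_j(t)<t<\mu f_i(s)$. By Lemmas~\ref{lem:basic} and~\ref{lem:no}, strategy-freedom$^w$ is equivalent to
\[
f_j(t)\ge f_i(s)\qquad(i\ne j,\ 0<t<s).
\]
Inserting another claimant at a point between $t$ and $s$ extends this inequality to $i=j$, and then $f=f_1$ is as required. Conversely, given $f$, we have $f_j(t)\ge f(t+)\ge f(s-)\ge f_i(s)$ for $t<s$.

For positive claims and small positive $E$, we have $a_i/a_j=f_i(t_i)/f_j(t_j)$. Homogeneity therefore gives $f_i(\alpha t)/f_i(t)=f_j(\alpha s)/f_j(s)$ for $i\ne j$ and all $\alpha,s,t>0$. The common value depends only on $\alpha$, and it is multiplicative and nonincreasing in $\alpha$. So it is $\alpha^{-\kappa}$ for some $\kappa\ge0$. In particular $f=f_1$ is continuous, and $f_i(t)=f(1)t^{-\kappa}$ for every $i$.
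\end{proof}

\begin{rem*}
The proof in \cite{Yamamoto2024} infers, before using homogeneity, that the $f_i$ coincide; the step is marked there with a query. Corollary~\ref{cor:directional} shows that they may differ at the jumps of $f$, and that the theorem is unaffected.
\end{rem*}

We now drop agreement. The only consequence of weak linked monotonicity that we need is its version for groups.

\begin{lem}\label{lem:group}
Let $z$ be weakly linked monotonic, and let every member of $S\subseteq N$ be paid in full at $(E,c)$. If $d\in\Rp^N$ vanishes outside $S$, then $z_j(E+\sum d,c+d)\ge z_j(E,c)$ for every $j\notin S$.
\end{lem}

\begin{proof}
Raise the claims in $S$ one at a time, each together with the endowment. A claimant whose claim has not yet been raised has lost nothing. So each member of $S$ is still paid in full when her turn comes, and (\ref{eq:linked}) applies at every step.
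\end{proof}

This already restricts the equilibria that a single rule can protect.

\begin{prop}\label{prop:chain}
If a weakly linked monotonic rule is strategy-free at $x$ and at $y$, then $x\le y$ or $y\le x$. In particular, it is strategy-free$^w$ for at most one weight $w$.
\end{prop}

\begin{proof}
Suppose that $y_i>x_i$ and $x_k>y_k$. Put $c=x\vee y$ and $\delta=(y_i-x_i)\wedge(x_k-y_k)$. Consider the claims $(c_i,x_{-i})$ with the endowment $c_i+\sum x_{-i}-\delta$, which is at least $\sum x$. All rivals of $i$ are paid in full. Apply Lemma~\ref{lem:group} to raise the claims in $S=\{j\ne i\mid y_j>x_j\}$ to $c_j$. It follows that every $j$ with $x_j\ge y_j$ is paid in full at $(\sum c-\delta,c)$. By symmetry, so is every $j$ with $y_j\ge x_j$. This is infeasible.
\end{proof}

The range of a path is a maximal totally ordered subset of $\Rp^N$, so paths are natural families of equilibria to protect. The next lemma determines the awards whenever $F^p$ rations just one claimant.

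\begin{lem}\label{lem:one}
Let $z$ be weakly linked monotonic and strategy-free at every point of a path $p$. Let $r\ge0$, $i\in N$, $c_i\ge p_i(r)$, and $0\le y\le p_{-i}(r)$. Then
\[
z\Bigl(p_i(r)+\sum y,\ (c_i,y)\Bigr)=(p_i(r),y).
\]
\end{lem}

\begin{proof}
Fix $r$, $i$ and $c_i$, and denote the left-hand side by $Z(y)$. All problems of this form are wellformed. By continuity of $p$, we can write $y_k=p_k(s_k)$ with $s_k\in[0,r]$ for each $k\ne i$. We use induction on the number of distinct values among the $s_k$.

If all of them equal $s$, the endowment is at least $p_i(s)+\sum p_{-i}(s)=s$. Strategy-freedom at $p(s)$ gives $Z_{-i}(y)=y$, and $i$ receives the remainder $p_i(r)$.

Otherwise, let $s<s'$ be the two smallest values, and put $S=\{k\ne i\mid s_k=s\}$. By the first case, all rivals of $i$ are paid in full in $Z(p_{-i}(s))$. We pass from $p_{-i}(s)$ to $y$ by raising only the claims of rivals outside $S$, together with the endowment. By Lemma~\ref{lem:group}, the members of $S$ are still paid in full in $Z(y)$.

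We may therefore apply Lemma~\ref{lem:group} a second time, now to $S$. Let $y'$ result from $y$ by raising $y_k$ to $p_k(s')$ for $k\in S$. Then
\[
Z_i(y)\le Z_i(y')=p_i(r),
\]
where the equality is the induction hypothesis. Also $Z_{-i}(y)\le y$. As the awards sum to $p_i(r)+\sum y$, equality holds in every coordinate.
\end{proof}

\begin{thm}\label{thm:char}
For every path $p$, the rule $F^p$ is the only rule that is strategy-free at every point of $p$, other-regarding claims monotonic, and weakly linked monotonic.

In particular, for every weight $w$, the rule $\CEA^w$ is the only rule that is strategy-free$^w$, other-regarding claims monotonic, and weakly linked monotonic.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:basic}, $F^p$ has these properties. Let $z$ have them, let $(E,c)$ be wellformed, and write $x=F^p(E,c)=c\wedge p(r)$. If $x_i=c_i$, then $z_i(E,c)\le x_i$ trivially. Otherwise $x_i=p_i(r)<c_i$. Lowering the rivals' claims to $x_{-i}$ one at a time, and then using Lemma~\ref{lem:one}, we obtain
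\[
z_i(E,c)\le z_i(E,(c_i,x_{-i}))=x_i.
\]
Thus $z(E,c)\le x$, and the two vectors have the same sum.
\end{proof}

\begin{cor}\label{cor:char}
For every weight $w$, the rule $\CEA^w$ is the only strategy-free$^w$ claims monotonic rule satisfying agreement.
\end{cor}

\begin{proof}
The rule $\CEA^w$ has these properties. Uniqueness follows from Theorem~\ref{thm:char} and part~2 of Lemma~\ref{lem:basic}.
\end{proof}

\begin{rem*}
\begin{enumerate}
\item Corollary~\ref{cor:char} contains Corollary~4.12 of \cite{Yamamoto2024} and shows that homogeneity is redundant there. For equal weights, (\ref{eq:no}) implies sustainability. That case of Corollary~\ref{cor:char} can therefore also be deduced from Lemma~\ref{lem:no} and the theorem of \cite{Yeh2006} that sustainability and claims monotonicity characterize the unweighted rule.
\item The monotonicity axioms of Theorem~\ref{thm:char} do not imply agreement. For $n=3$, take the average of the rule that fills claims in the order $1,2,3$ and the rule that fills them in the reverse order. It is other-regarding claims monotonic and linked monotonic. Yet claimants $1$ and $2$ receive $(1/4,1/4)$ at $(1/2,(1,1,0))$ and $(1/2,0)$ at $(1,(1,1,1))$.
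\item Paths other than rays arise in the retail model. In Cournot competition with inverse demand $A-\sum q$ and constant unit costs $k_i$, the equilibrium is $q_i=(P-k_i)^+$, where $P+\sum_i(P-k_i)^+=A$. As $A$ varies, it traces a path, which is a ray only if the costs are equal. For a supplier who knows the costs but not $A$, Theorem~\ref{thm:char} selects the awards $c_i\wedge(\lambda-k_i)^+$.
\item Changing the rivals' reports until an award is known is a familiar device in work on the uniform rule \citep{Sprumont1991,Ching1994}. For a characterization of fixed path rules by consistency and a strong form of composition down, see \cite{Martinez2009}.
\end{enumerate}
\end{rem*}

We end the section with quantitative results. For an endowment monotonic rule, the rivals lose most when the capacity is exactly $\sum x$. Hence
\begin{equation}\label{eq:g}
g_i(z,x)=\sup_{c_i\ge x_i}z_i\Bigl(\sum x,(c_i,x_{-i})\Bigr)-x_i.
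\end{equation}

\begin{thm}\label{thm:stable}
Let $z$ be other-regarding claims monotonic and linked monotonic, let $w$ be a weight, and let $\epsilon\ge0$. The following are equivalent:
\begin{enumerate}
\item $g_i(z,\lambda w)\le\epsilon\lambda w_i$ for all $i\in N$ and $\lambda\ge0$;
\item $z(E,c)\le(1+\epsilon)\CEA^w(E,c)$ for every problem.
\end{enumerate}
If they hold, then $\lVert z(E,c)-\CEA^w(E,c)\rVert_1\le2\epsilon E/(1+\epsilon)$ for every problem.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:basic}, $z$ is endowment monotonic, so (\ref{eq:g}) applies. Assume the first condition. Let $(E,c)$ be wellformed, and write $x=\CEA^w(E,c)=c\wedge\lambda w$. We need only consider $i$ with $x_i=\lambda w_i<c_i$. Lower the rivals' claims to $x_{-i}$, and then raise them to $\lambda w_{-i}$ together with the endowment. This gives
\[
z_i(E,c)\le z_i(E,(c_i,x_{-i}))\le z_i(\lambda,(c_i,\lambda w_{-i}))\le x_i+g_i(z,\lambda w)\le(1+\epsilon)x_i.
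\]
Conversely, $\CEA^w(\lambda,(c_i,\lambda w_{-i}))=\lambda w$ for $c_i\ge\lambda w_i$, so the second condition and (\ref{eq:g}) imply the first.

Finally, the second condition gives $(z_i-x_i)^+\le\epsilon z_i/(1+\epsilon)$, where $z_i=z_i(E,c)$. Since the two vectors have the same sum, their distance is $2\sum_i(z_i-x_i)^+$, and the bound follows.
\end{proof}

\cite{Yamamoto2024} asks how strong the incentive to inflate orders can be when the equilibrium is not a multiple of $w$. For $\CEA^w$, the next proposition and (\ref{eq:payoff}) give a bound that is linear in the shortfall
\[
d_i(x)=w_i\max_{j\in N}(x_j/w_j)-x_i.
\]
No rule has a bound of this form with a smaller sum of coefficients.

\begin{prop}\label{prop:off}
For all $i\in N$ and $x\in\Rp^N$,
\[
g_i(\CEA^w,x)\le(1-w_i)\,d_i(x).
\]
If an arbitrary rule $z$ satisfies $g_i(z,x)\le\theta_i\,d_i(x)$ for all $i$ and $x$, with constants $\theta_i$, then $\sum_i\theta_i\ge n-1=\sum_i(1-w_i)$.
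\end{prop}

\begin{proof}
Put $M=\max_j(x_j/w_j)$ and $d=d_i(x)$. In (\ref{eq:g}), raise the rivals' claims to $Mw_{-i}$ together with the endowment, which becomes $M-d$. By linked monotonicity of $\CEA^w$, the award of $i$ does not fall. In the new problem each rival $j$ claims at least $(M-d)w_j$, so $i$ receives at most $(M-d)w_i=x_i+(1-w_i)d$. This proves the first assertion.

For the second, let $0<\delta\le\min_iw_i$ and $\ell=w-z(1-\delta,w)$, so that $\sum\ell=\delta$. The vector $x^i=w-\delta e_i$ has $\sum x^i=1-\delta$ and $d_i(x^i)=\delta$. If $i$ raises her order from $x^i_i$ to $w_i$ at the endowment $1-\delta$, her rivals lose $\delta-\ell_i$. Hence $\theta_i\delta\ge\delta-\ell_i$, and summing over $i$ completes the proof.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

Strategy-freedom constrains a rule only on a thin set of problems, and other axioms must carry that constraint to the rest. We have shown that no functional form is needed for this purpose. Agreement yields a representation by a unique schedule (Theorem~\ref{thm:schedule}). Other-regarding claims monotonicity and weak linked monotonicity leave only $\CEA^w$ (Theorem~\ref{thm:char}).

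Two questions remain. We do not know whether a bound like that of Theorem~\ref{thm:stable} survives when linked monotonicity is replaced by its weak form. Also, the question of \cite{Yamamoto2024} about equilibria off the ray concerns all rules that he calls continuously strategy-free, whereas the upper bound in Proposition~\ref{prop:off} covers $\CEA^w$ alone.

\appendix
\renewcommand{\thethm}{A.\arabic{thm}}

\section{Independence of the axioms}\label{sec:indep}

\begin{prop}
For every $n\ge3$ and every weight $w$, no two of the three axioms in Theorem~\ref{thm:char} characterize $\CEA^w$, even among homogeneous, continuous, endowment monotonic rules.
\end{prop}

\begin{proof}
The proportional rule satisfies both monotonicity axioms. The rule $\CEA^w_1$ is strategy-free$^w$ and weakly linked monotonic, and it differs from $\CEA^w$, by Theorem~\ref{thm:shape} and Lemma~\ref{lem:basic}. Both rules are homogeneous, continuous, and endowment monotonic.

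For the remaining pair of axioms, first give each $i$ the amount $c_i\wedge w_iE$. Then use the surplus $\sigma=\sum_k(w_kE-c_k)^+$ to fill the remaining claims in the order $1,\dots,n$. Explicitly,
\[
z_i(E,c)=c_i\wedge\Bigl(w_iE+\Bigl(\sigma-\sum_{k<i}(c_k-w_kE)^+\Bigr)^+\Bigr).
\]
This expression is homogeneous, continuous, nondecreasing in $E$, and nonincreasing in $c_k$ for $k\ne i$. The rule is strategy-free$^w$ because $z_j(E,c)\ge c_j\wedge w_jE$. At $E=1$ and $c=e_1+e_2$ it gives claimant~$2$ the amount $w_2$, whereas $\CEA^w$ gives her $w_2/(w_1+w_2)>w_2$.
\end{proof}

Ordinary claims monotonicity cannot replace its other-regarding form, even in the presence of full linked monotonicity.

\begin{prop}
For $n=3$ and equal weights $w$, there is a strategy-free$^w$, claims monotonic, linked monotonic rule other than $\CEA^w$.
\end{prop}

\begin{proof}
Let $(E,c)$ be wellformed, and put $m=c_2\wedge c_3$. If $c_1\ge m$, use $\CEA^w$. If $c_1\le m$, give claimant~$1$ the amount
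\[
h=c_1\wedge\tfrac13(E+c_1-m)^+,
\]
and divide $E-h$ between the others by the two-claimant constrained equal awards rule. This is feasible. Indeed, $h\le E$. If $h=c_1$, then $E-h\le c_2+c_3$ by wellformedness. If $h<c_1$, then $E\le3h+m-c_1$, whence $E-h\le c_1+m\le c_2+c_3$. The two prescriptions agree when $c_1=m$.

Wellformed problems constrained by strategy-freedom$^w$ have two equal claims and a third that is at least as large. They satisfy $c_1\ge m$, so the rule is strategy-free$^w$. It differs from $\CEA^w$ at $(3,(1,4,4))$, where $h=0$.

Any increase of a single claim can be split at the boundary $c_1=m$. It thus suffices to check the monotonicity axioms in the region $c_1\le m$. We use that the two-claimant rule is claims monotonic, endowment monotonic, and linked monotonic; the proof of Lemma~\ref{lem:basic} applies to two claimants as well. Claims monotonicity holds because $h$ is nondecreasing in $c_1$ and nonincreasing in $c_2$ and $c_3$.

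If $c_1$ and $E$ grow by $\delta$, then $h$ grows by at most $\delta$, so claimants $2$ and $3$ do not lose. If $c_2$ and $E$ grow by $\delta$, then $h$ changes by an amount in $[0,\delta/3]$, so claimant~$1$ does not lose. As long as $c_2\le c_3$, the amount $h$ stays constant, and claimant~$3$ does not lose by linked monotonicity of the two-claimant rule. Once $c_2\ge c_3$, she receives $c_3\wedge\frac12(E-h)$, which does not fall. The case of $c_3$ is symmetric.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ching(1994)]{Ching1994}
Ching, S., 1994. An alternative characterization of the uniform rule. Social Choice and Welfare 11, 131--136.

\bibitem[Cho and Tang(2014)]{ChoTang2014}
Cho, S.-H., Tang, C.S., 2014. Capacity allocation under retail competition: Uniform and competitive allocations. Operations Research 62, 72--80.

\bibitem[Chun(1999)]{Chun1999}
Chun, Y., 1999. Equivalence of axioms for bankruptcy problems. International Journal of Game Theory 28, 511--520.

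\bibitem[Harless(2017)]{Harless2017}
Harless, P., 2017. Endowment additivity and the weighted proportional rules for adjudicating conflicting claims. Economic Theory 63, 755--781.

\bibitem[Herrero and Villar(2001)]{HV2001}
Herrero, C., Villar, A., 2001. The three musketeers: Four classical solutions to bankruptcy problems. Mathematical Social Sciences 42, 307--328.

\bibitem[Herrero and Villar(2002)]{HV2002}
Herrero, C., Villar, A., 2002. Sustainability in bankruptcy problems. TOP 10, 261--273.

\bibitem[Liu(2012)]{Liu2012}
Liu, Z., 2012. Equilibrium analysis of capacity allocation with demand competition. Naval Research Logistics 59, 254--265.

\bibitem[Mart\'{\i}nez(2009)]{Martinez2009}
Mart\'{\i}nez, R., 2009. Strong composition down. Characterizations of new and classical bankruptcy rules. M\'alaga Economic Theory Research Center Working Paper 2009-4.

\bibitem[Moulin(1999)]{Moulin1999}
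Moulin, H., 1999. Rationing a commodity along fixed paths. Journal of Economic Theory 84, 41--72.

\bibitem[Moulin(2000)]{Moulin2000}
Moulin, H., 2000. Priority rules and other asymmetric rationing methods. Econometrica 68, 643--684.

\bibitem[O'Neill(1982)]{ONeill1982}
O'Neill, B., 1982. A problem of rights arbitration from the Talmud. Mathematical Social Sciences 2, 345--371.

\bibitem[Schlegel(2026)]{Schlegel2026}
Schlegel, C., 2026. Bi-compositional division rules. arXiv:2609.01489.

\bibitem[Sprumont(1991)]{Sprumont1991}
Sprumont, Y., 1991. The division problem with single-peaked preferences: A characterization of the uniform allocation rule. Econometrica 59, 509--519.

\bibitem[Stovall(2014)]{Stovall2014}
Stovall, J.E., 2014. Asymmetric parametric division rules. Games and Economic Behavior 84, 87--110.

\bibitem[Thomson(2019)]{Thomson2019}
Thomson, W., 2019. How to Divide When There Isn't Enough. Cambridge University Press.

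\bibitem[Thomson and Yeh(2008)]{TY2008}
Thomson, W., Yeh, C.-H., 2008. Operators for the adjudication of conflicting claims. Journal of Economic Theory 143, 177--198.

\bibitem[Yamamoto(2024)]{Yamamoto2024}
Yamamoto, K., 2024. A certain notion of strategy freedom under retail competition in claims problems. arXiv:2412.19506.

\bibitem[Yeh(2006)]{Yeh2006}
Yeh, C.-H., 2006. Protective properties and the constrained equal awards rule for claims problems: A note. Social Choice and Welfare 27, 221--230.

\bibitem[Young(1987)]{Young1987}
Young, H.P., 1987. On dividing an amount according to individual claims or liabilities. Mathematics of Operations Research 12, 398--414.

\end{thebibliography}

\end{document}
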